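# Private Cohort Discovery in High Dimension: A Square-Root Threshold for Efficient Oblivious Beacons under Planted Clique

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Beacon should tell a researcher whether an institution has patients like hers, without revealing whether any particular person is a patient. We ask how many such patients the institution needs. In our model, a cohort has N records with M independent uniform binary positions, except that k records share a signature on s positions. The researcher knows the signature and the institution does not. We call a Beacon *oblivious* if its memory does not depend on what earlier researchers searched for. Published summaries, read-only servers, and two-party protocols that hide the researcher's input are all oblivious.**

**Let 2 log₂N ≤ s ≤ N^{1/2−Ω(1)} and (Ns)^{3/2} ≤ M ≤ poly(N). Assuming the planted clique conjecture for circuits, we prove that a differentially private oblivious Beacon needs k ≥ N^{1/2−o(1)} if it serves N² researchers and all parties run in polynomial time. The sparse vector technique on single positions matches this bound. Polylogarithmically many patients suffice as soon as privacy, polynomial time, or obliviousness is given up. The lower bound comes from a membership inference attack that uses only the Beacon's utility on random cohorts.**

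## I. Introduction

Beacons let researchers locate biomedical data before they apply for access. Even their binary answers can expose individual patients [19]. Hagestedt et al. [13] designed MBeacon, a Beacon for DNA methylation data, and protected it with a variant of the sparse vector technique that pays for answers deviating from population statistics.

They also introduced a way to measure utility. A researcher holds a few patients with some disease. She must distinguish a cohort in which a minority shares that disease from a cohort in which nobody does. In their experiments, noise hurt the attacker much more than the researcher. However, the reported parameters, ε/c = 0.102 with c = 630,000, give ε ≈ 64,000. They proposed queries on several positions as a way to improve utility.

This leaves open how small a minority can be discovered under a meaningful privacy guarantee, and whether richer queries help. Worst-case lower bounds for query release do not answer these questions, because a Beacon only has to be useful on typical cohorts. We answer both in a planted model of the experiment in [13].

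### A. Contributions

**Membership Inference Attack.** We give an attack on oblivious Beacons for any population model made of many independent, identically distributed regions (Theorem 1). It applies when the institution cannot efficiently notice the subpopulation by itself, even when shown the affected region and one affected patient. In such a model, the researcher's knowledge of the disease cannot be put to use privately.

**Discovery Threshold.** For sparse signatures, we derive this hypothesis from the planted clique conjecture. Efficient oblivious private Beacons then need k ≥ N^{1/2−o(1)} in the range of Table I (Theorem 2). Under the bipartite form of the conjecture, M ≥ Ns² suffices. The bound allows any query format and any δ = o(1/k).

**Defense Mechanisms.** One sparse vector mechanism, run on three different lists of queries, gives the private upper bounds in Table I (Theorem 3). Thus multi-position queries cannot improve the exponent for an efficient oblivious Beacon. They bring an exponential improvement when the Beacon may remember them.

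TABLE I. PATIENTS OF INTEREST NEEDED FOR CONSTANT UTILITY. Here 2 log₂N ≤ s ≤ N^{1/2−Ω(1)}, (Ns)^{3/2} ≤ M ≤ poly(N), ε is constant, δ = o(1/k), and there are N² researchers.

| Private | Polynomial time | Oblivious | Patients k |
|---|---|---|---|
| no | yes | yes | 1 |
| yes | no | yes | O(log²N) |
| yes | yes | no | O(log²N) |
| yes | yes | yes | N^{1/2±o(1)}, lower bound under planted clique |

The results are asymptotic and concern an idealized population. The attack violates differential privacy on a cohort that we construct. We do not claim that it succeeds on real cohorts.

### B. Organization

Section II gives background and Section III defines the model. Section IV presents the attack, and Section V applies it to sparse signatures. Section VI contains the mechanisms. Sections VII and VIII discuss related work and conclude.

## II. Background

### A. Differential Privacy

Two cohorts are neighbors if they differ in one record. A mechanism is $(\epsilon,\delta)$-differentially private if the probabilities $p,p'$ of any output event on two neighbors satisfy $p\le e^\epsilon p'+\delta$.

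We use the basic sparse vector technique, AboveThreshold. It adds $\mathrm{Lap}(2/\epsilon)$ noise to a threshold and independent $\mathrm{Lap}(4/\epsilon)$ noise to each query. It stops at the first noisy value that reaches the noisy threshold. For adaptively chosen queries of sensitivity 1, the stopping index is $(\epsilon,0)$-differentially private [9, Theorem 3.23].

### B. Planted Cliques

Circuits have fan-in two, and negations and constants are free. We write $P[f]$ for the expectation of $f$ under $P$. The *advantage* of a circuit $f$ between $P$ and $P'$ is $|P[f]-P'[f]|$. Two distributions are *$Z$-indistinguishable* if every circuit of size at most $Z$ has advantage at most $1/Z$.

A graph assigns $\pm1$ to each pair of vertices. The distribution $\mathrm{PC}(n,\kappa)$ takes a uniform graph on $n$ vertices and sets all pairs inside a random $\kappa$-subset to $+1$. The distribution $\mathrm{BPC}(n_1,n_2,\kappa_1,\kappa_2)$ takes a uniform $n_1\times n_2$ sign matrix and sets a random $\kappa_1\times\kappa_2$ submatrix to $+1$.

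We use the circuit versions of the planted clique conjecture [1], [16] and of its bipartite form [2].

**Conjecture 1.** *For all $\gamma,C>0$, all large $n$, and all $\kappa\le n^{1/2-\gamma}$, no circuit of size $n^C$ has advantage at least $1/2$ between $\mathrm{PC}(n,\kappa)$ and the uniform distribution.*

**Conjecture 2.** *For all $\gamma,C>0$, all large $n_1,n_2$ with $n_1\le n_2^C$ and $n_2\le n_1^C$, and all $\kappa_i\le n_i^{1/2-\gamma}$, no circuit of size $n_1^C$ has advantage at least $1/2$ between $\mathrm{BPC}(n_1,n_2,\kappa_1,\kappa_2)$ and the uniform distribution.*

## III. Discovery Model

TABLE II. NOTATION.

| Notation | Description |
|---|---|
| $N$, $M$ | Numbers of patients and positions |
| $k$ | Number of patients of interest |
| $\theta$, $s$ | A signature and its size |
| $K$ | Number of researchers served |
| $\alpha$ | Researcher utility |
| $B$, $w$ | Number and width of regions |

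### A. Populations

A population model specifies a background distribution on records in $\{\pm1\}^M$ and a distribution on signatures $\theta$. For each $\theta$, it also specifies a distribution on the records of *patients of interest*. An *$h$-cohort for $\theta$* consists of $h$ patients of interest and $N-h$ background patients, drawn independently and listed in random order.

Our main example is the **sparse model**. Background records are uniform. One may read each bit as saying whether a methylation value is above the population median. A signature consists of a uniform $s$-subset $S\subseteq[M]$ and uniform signs on $S$. A patient of interest has these signs on $S$ and is uniform elsewhere. This follows two premises of [13]: positions are treated as independent, and a disease affects few of them.

The attack works more generally. Let $Q$ be a distribution on $\{\pm1\}^w$, and let $P_\phi$ be a family of such distributions indexed by a random variable $\phi$. A model is **$B$-regional** if there are random disjoint ordered regions $I_1,\dots,I_B\subseteq[M]$ of size $w$, independent of $\phi$, with the following properties.

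1. For every value of the regions, a background record has distribution $Q$ on each region. Its restrictions to the regions and to the remaining positions are mutually independent.
2. Each pair $(I_j,\phi)$ determines a signature. A patient of interest for this signature is a background record with region $I_j$ redrawn from $P_\phi$.
3. For each $j$, the signature determined by $(I_j,\phi)$ has the model's signature distribution.

Positions within a region may be correlated arbitrarily. The sparse model is $B$-regional whenever $s\le w$ and $Bw\le M$: choose the regions uniformly, and let $\phi$ be a uniform signed $s$-subset of $[w]$.

### B. Beacons

A Beacon consists of two randomized procedures. *Setup* maps the cohort to a state, which may contain the whole cohort. A *session* is an arbitrary interaction between the Beacon and a researcher. It maps the current state and her signature to a new state and to her decision $d\in\{0,1\}$.

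The Beacon has *size $Z$* if both procedures, including the researcher's computation, have randomized circuits of size $Z$. It is *efficient* if $Z=\mathrm{poly}(N)$.

The Beacon is *$Y$-oblivious* if, for every current state and any two signatures, the two distributions of the new state are $Y$-indistinguishable. It is *oblivious* if it is $N^C$-oblivious for every $C$ and all large $N$. Examples include:

- a published summary, such as a table of MBeacon answers drawn in advance;
- a server that answers arbitrary queries from the raw data and keeps no record of sessions;
- a server with state that runs a two-party protocol hiding the researcher's input from it.

### C. Researcher Utility and Privacy

Draw a signature $\theta$ and an $h$-cohort for it. Run $j-1$ sessions with independent random signatures, and then one session with $\theta$. Let $a_j(h)$ be the probability that this last researcher decides 1. The Beacon has **utility $\alpha$ for $K$ researchers** if

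$$a_j(k)-a_j(0)\ge\alpha\qquad\text{for all } j\le K. \tag{1}$$

In [13], the researcher holds patients rather than a signature. Giving her the signature only strengthens our lower bound in the sparse model, since she can sample patients from it. Conversely, $\lceil2\log_2M\rceil+1$ patients reveal the signature with probability at least $1-1/M$, as the positions on which they all agree.

For the lower bound, we only require that the decisions $(d_1,\dots,d_K)$ be differentially private for every fixed list of signatures. Our mechanisms protect the entire transcript.

## IV. Membership Inference Attack

### A. Threat Model

An attack is a distribution over two neighboring cohorts $X^{\rm in},X^{\rm out}$, a list of signatures, and a test on the resulting decisions. Its true positive rate (TPR) and false positive rate (FPR) are the probabilities that the test accepts on $X^{\rm in}$ and on $X^{\rm out}$. Averaging the privacy inequality gives

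$$\mathrm{TPR}\le e^\epsilon\,\mathrm{FPR}+\delta. \tag{2}$$

### B. Intuition

If $k$ patients raise a researcher's acceptance probability by $\alpha$, one patient raises it by $\alpha/k$ on average. A victim who belongs to many more than $k^2$ subpopulations could be traced by adding up these small effects.

The difficulty is that (1) promises nothing about cohorts with many subpopulations. A Beacon could notice such a cohort and refuse to answer. Hardness of detecting one subpopulation does not immediately prevent this, because small advantages add up over many regions.

We therefore plant subpopulations in only a fraction of the regions. The other regions contain decoys that cancel every efficiently detectable trace of the planting. Each researcher's session then behaves as if her subpopulation were the only one.

### C. Decoys

**Definition 1.** *A distribution $P$ is $(\tau,Z)$-inconspicuous in $U$, where $0<\tau\le1$, if every circuit $f$ of size at most $Z$ satisfies $\tau P[f]\le U[f]+1/Z$.*

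**Lemma 1.** *There is an absolute constant $c$ with the following property. Let $P,U$ be distributions on $\{\pm1\}^m$ and let $Y\ge2$. If $P$ is $(\tau,(mY)^c)$-inconspicuous in $U$, then there is a distribution $D$ such that $\tau P+(1-\tau)D$ is $Y$-indistinguishable from $U$.*

*Proof.* Suppose there is no such $D$. Circuits of size at most $Y$ are closed under negation. By the minimax theorem, some convex combination $F$ of them satisfies

$$\tau P[F]+(1-\tau)F(x)-U[F]>1/Y\qquad\text{for every }x.$$

By Hoeffding's inequality and a union bound over inputs, some average $\widetilde F$ of $O(mY^2)$ such circuits is within $1/(4Y)$ of $F$ everywhere. Choose $x$ to minimize $\widetilde F$, and put $y=\widetilde F(x)$. Then

$$\tau P[\widetilde F-y]-U[\widetilde F-y]>1/(2Y).$$

We have $\widetilde F-y=\int_y^1 f_u\,du$, where $f_u=\mathbf 1[\widetilde F>u]$. Hence some $u$ satisfies $\tau P[f_u]-U[f_u]>1/(2Y)$. The function $f_u$ has a circuit of size $\mathrm{poly}(m,Y)$, which contradicts the hypothesis for large enough $c$. ■

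### D. Attacking Oblivious Beacons

Fix a $B$-regional model, and define a distribution $V$ on $N\times w$ arrays as follows. Draw $\phi$. Draw the last row, and a random $k-1$ of the other rows, independently from $P_\phi$. Draw the remaining rows independently from $Q$. This is what the institution would see if it were shown the affected region and one patient of interest.

**Theorem 1.** *Consider a Beacon of size $Z$ with utility $\alpha$ for $K\ge B$ researchers in a $B$-regional model. Put $Y=\lceil8(B+1)kZ/\alpha\rceil$. Suppose that the Beacon is $Y$-oblivious, that $V$ is $(\tau,(NwY)^c)$-inconspicuous in $Q^N$, and that $\tau B\ge4k/\alpha$. Then there is an attack with*

$$\mathrm{TPR}\ge\frac{\alpha}{32k},\qquad \mathrm{FPR}\le\exp\left(-\frac{\alpha^2\tau B}{256k^2}\right). \tag{3}$$

By Lemma 1, there is a distribution $D$ such that $\tau V+(1-\tau)D$ is $Y$-indistinguishable from $Q^N$. The attack uses $D$ for its decoys.

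**Algorithm 1: The attack.**

1. Draw the regions $I_1,\dots,I_B$.
2. Independently for each $j\le B$:
   - (a) With probability $\tau$, set $e_j=1$, draw an array $G_j\sim V$ together with its $\phi_j$, and let $\theta_j$ be the signature of $(I_j,\phi_j)$. Otherwise set $e_j=0$, draw $G_j\sim D$, and let $\theta_j$ be a fixed signature.
   - (b) Draw $u_j$ uniformly from $\{0,\dots,N-1\}$. Redraw rows $u_j+1,\dots,N-1$ from $Q$.
   - (c) Draw a uniform sign $b_j$. If $b_j=-1$, redraw row $N$ from $Q$.
   - (d) Write the resulting array into region $I_j$ of the cohort.
3. Fill the other positions from the background. Row $N$ is the victim. Shuffle the rows to obtain $X^{\rm in}$. Replace the victim by a fresh background record to obtain $X^{\rm out}$.
4. Run sessions with $\theta_1,\dots,\theta_B$. Accept if

$$\Lambda:=\sum_{j\le B}e_jb_jd_j\ \ge\ t:=\frac{\alpha\tau B}{8k}.$$

The appendix contains the full proof of Theorem 1. Its outline is as follows.

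*Proof sketch.* On $X^{\rm out}$, the signs $b_j$ are independent of the decisions, so $\Lambda$ is concentrated around zero.

On $X^{\rm in}$, fix a session with $e_j=1$. Obliviousness lets us replace the earlier signatures by unrelated ones. Lemma 1 then lets us replace the other regions by background. What remains is an ordinary cohort. Apart from the victim, its number of patients of interest is uniform on $\{0,\dots,k-1\}$, and the victim is one more exactly when $b_j=1$. The victim's effect telescopes to at least $\alpha/k$, up to the replacement errors. This gives $\mathbb E\Lambda\ge2t$. ■

## V. Attack on Sparse Signatures

### A. Planted Cliques Are Inconspicuous

The conjectures only exclude tests with constant advantage. Definition 1 also excludes tests that rarely accept but are reliable when they do. We bridge the gap with an embedding reduction, a technique used for planted clique by Hirahara and Shimizu [14].

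**Lemma 2.** *Fix $\gamma,C>0$. Under Conjecture 1, for large $n$ and $\kappa\le n^{1/2-\gamma}$, the distribution $\mathrm{PC}(n,\kappa)$ is $(1/16,n^C)$-inconspicuous in the uniform distribution. Under Conjecture 2, the same holds for $\mathrm{BPC}$ in the parameter range of that conjecture, with $n=n_1+n_2$.*

*Proof.* Let $U$ be uniform. Suppose a circuit $f$ violates the first claim, and let $\mu$ be its acceptance probability under $\mathrm{PC}(n,\kappa)$. Then $\mu>n^{-C}$ and $U[f]<\mu/16$.

Put $\rho=1/\ln^2n$ and $n'=\lfloor\rho n\rfloor$. Given a graph $G$ on $n'$ vertices, form $H$ by placing $G$ along a uniform injection $\iota:[n']\to[n]$ and drawing all other pairs uniformly. Let $g(G)=\Pr[f(H)=1\mid G]$.

If $G$ is uniform, so is $H$. By Markov's inequality, $g(G)\le\mu/4$ with probability at least $3/4$.

Now let $G\sim\mathrm{PC}(n',\kappa)$ have clique $T'$. Then $H\sim\mathrm{PC}(n,\kappa)$ has clique $T=\iota(T')$. Let $A$ be the event $f(H)=1$. We claim that

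$$\mathrm{KL}\big(\mathrm{law}(G\mid A)\,\|\,\mathrm{law}(G)\big)\le\rho\ln(1/\mu). \tag{4}$$

We use a form of Shearer's inequality. Let $x\sim\nu$ be a random sign vector, and let $J$ be an independent random set containing each coordinate with probability at most $\rho$. Write $\mathsf H$ for entropy. The chain rule gives

$$\mathbb E_J\,\mathrm{KL}(\nu_J\|U_J)\le\mathbb E_J\sum_{i\in J}\big(\ln2-\mathsf H(x_i\mid x_{<i})\big)\le\rho\,\mathrm{KL}(\nu\|U). \tag{5}$$

Call a pair of vertices *free* if it is not inside $T$. Let $\nu^T$ be the law of the free pairs of $H$ given $T$ and $A$, and let $J$ be the set of free pairs inside the image of $\iota$.

Given $(T,H)$, the pair $(T',\iota)$ is uniform subject to $\iota(T')=T$. This has two consequences. First, $T'$ remains uniform given $A$. Second, given $T$, the set $J$ is independent of $H$ and contains each free pair with probability at most $(n'-\kappa)/(n-\kappa)\le\rho$.

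Reveal $T'$, and then use convexity to condition on $T$ and $\iota$. This bounds the left side of (4) by

$$\mathbb E\big[\mathrm{KL}(\nu^T_J\|U_J)\mid A\big]\le\rho\,\mathbb E\big[\mathrm{KL}(\nu^T\|U)\mid A\big]\le\rho\ln(1/\mu).$$

The first inequality is (5). The second follows from the chain rule, since conditioning $(T,H)$ on $A$ has relative entropy $\ln(1/\mu)$. This proves (4).

The right side of (4) is at most $C/\ln n$. The conditional law of $G$ has density $g/\mu$ with respect to its unconditional law. By Pinsker's inequality, $g(G)\ge\mu/2$ with probability $1-o(1)$.

By Hoeffding's inequality and a union bound, we can fix $O(n^2/\mu^2)$ choices of the embedding randomness that estimate $g$ to within less than $\mu/8$ on every input. Comparing the estimate with $3\mu/8$ gives a circuit of size $\mathrm{poly}(n')$ with advantage at least $3/4-o(1)$. Since $\kappa\le(n')^{1/2-\gamma/2}$ for large $n$, this contradicts Conjecture 1.

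For $\mathrm{BPC}$, shrink both dimensions by the factor $\rho$ and use independent injections for rows and columns. A free entry has an unplanted row or an unplanted column, so it again lies in $J$ with probability at most $\rho$. The rest of the proof is identical. ■

### B. The Lower Bound

**Theorem 2.** *Fix $\alpha>0$, $0<\gamma<1/2$, and $C$. Consider the sparse model with $1\le k\le N^{1/2-\gamma}$ and $M\le N^C$. Assume one of the following:*

*(i) Conjecture 1 holds, $s\le N^{1/2-\gamma}$, and $M\ge(Ns)^{3/2}$.*

*(ii) Conjecture 2 holds and $M\ge k^2s^2N^{2\gamma}$. In particular, $M\ge Ns^2$ suffices.*

*Then, for large $N$, every efficient oblivious Beacon with utility $\alpha$ for $N^2$ researchers admits an attack with*

$$\mathrm{TPR}\ge\alpha/(32k),\qquad\mathrm{FPR}\le\exp(-\Omega(N^\gamma)).$$

*Such a Beacon is not $(N^{\gamma/2},\,\alpha/(64k))$-differentially private.*

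*Proof.* We first relate $V$ to a planted biclique. Draw $G\sim\mathrm{BPC}(N-1,w,k-1,s)$ and a uniform $z\in\{\pm1\}^w$. Multiply every row of $G$ entrywise by $z$, and append $z$ as the last row. The result has distribution $V$, with the signature given by $z$ on the planted columns. If $G$ is uniform instead, the result is uniform. For fixed $z$, this map uses only negations and constants. Averaging over $z$ shows that $V$ is inconspicuous with the same parameters as $\mathrm{BPC}(N-1,w,k-1,s)$.

*Case (i).* Put

$$w=\lceil sN/k\rceil-1,\qquad n=w+N-1,\qquad\kappa=s+k-1.$$

For large $N$ we have $w\ge s$ and $\kappa\le n^{1/2-\gamma/2}$, so Lemma 2 applies to $\mathrm{PC}(n,\kappa)$. Regard $w$ fixed vertices as columns and the others as rows.

The number of clique vertices among the columns is hypergeometric. Since $sN\le(w+1)k<(s+1)N$, it has a mode at

$$\left\lfloor\frac{(w+1)(\kappa+1)}{n+2}\right\rfloor=s.$$

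Since $(k-1)w\le s(N-1)$, its mean is at most $s$, and hence so is its variance. By Chebyshev's inequality, at most $5\sqrt s$ integers carry probability at least $3/4$. The value $s$ therefore has probability at least $1/(7\sqrt s)$.

Conditioned on this value, the pairs between rows and columns have distribution $\mathrm{BPC}(N-1,w,k-1,s)$. So $V$ is $(\tau,N^{C'})$-inconspicuous for every constant $C'$ and large $N$, with $\tau=1/(112\sqrt s)$. Take $B=\lfloor k^2\sqrt s\,N^\gamma\rfloor$. Then

$$Bw\le ks^{3/2}N^{1+\gamma}\le(Ns)^{3/2}\le M.$$

*Case (ii).* Take $w=\lfloor s^2N^\gamma\rfloor$ and $B=\lfloor k^2N^\gamma\rfloor$, so that $Bw\le M$. The numbers $N-1$ and $w$ are polynomially related, and $s\le w^{1/2-\gamma'}$ for a constant $\gamma'>0$. Lemma 2 applies directly, with $\tau=1/16$.

In both cases, $B\le N^2$ and $\tau B/k^2\ge N^\gamma/224$. The quantity $(NwY)^c$ is polynomial in $N$. Theorem 1 now gives the attack, and (2) gives the last statement. ■

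## VI. Defense

### A. Intuition

The attack relies on the Beacon never finding the subpopulations that it reports on. A Beacon that finds one can record a description of it once, and then stop consulting the data. It can find one through a large deviation at a single position, through exhaustive search, or by learning from a researcher.

### B. The Mechanism

A *pattern of width $\ell$* assigns signs to $\ell$ positions. Its *excess* is the number of matching records minus $N2^{-\ell}$. As in MBeacon, we look for counts that disagree with the population.

**Algorithm 2: Reporting one unexpected pattern.**

1. Run AboveThreshold with threshold $k/4$ on the excesses of a list of patterns, skipping repeats.
2. If it stops, store that pattern and show it to every researcher from then on.
3. A researcher decides 1 if she is shown a pattern that uses a position of her signature.

**Theorem 3.** *Let $0<\epsilon\le1$, $M\ge N$, and $\ell=\lceil\log_2N\rceil$. In the sparse model, Algorithm 2 is $(\epsilon,0)$-differentially private and has utility $1-o(1)$ for any number of researchers in each of the following cases.*

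*(a) The list contains all patterns of width 1, and $k\ge8\sqrt{N\ln(2M)}+256\ln(2M)/\epsilon$. This Beacon is oblivious and runs in polynomial time.*

*(b) The list contains all patterns of width $\ell$, $s\ge\ell$, and $k\ge256\,\ell\ln(2M)/\epsilon$. This Beacon is oblivious and runs in time $M^{O(\log N)}$.*

*(c) Each researcher appends a width-$\ell$ part of her signature to the list, and $s,k$ are as in (b). This Beacon runs in time polynomial in $N$, $M$, and $K$.*

*Proof.* Excesses have sensitivity 1, so privacy follows from that of AboveThreshold. In (a) and (b), the list is processed during setup and the state never changes afterwards.

Let $L=2M$ in (a), and $L=(2M)^\ell$ otherwise. There are at most $L$ patterns of the relevant width. Assign each its noise in advance. With probability $1-O(1/L)$, all noise values, including that of the threshold, have magnitude at most $8\ln L/\epsilon\le k/32$.

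On this event, a pattern with excess at most $k/8$ never stops the algorithm, and a pattern with excess at least $3k/8$ stops it if it is reached. It suffices to prove two facts, each with probability $1-o(1)$:

1. Every pattern avoiding $S$ has excess at most $k/8$. In a 0-cohort, every pattern does.
2. In a $k$-cohort, every pattern of the relevant width that is part of the signature has excess at least $3k/8$.

For width 1, the expected excesses in these two facts are $0$ and $k/2$. By Hoeffding's inequality and a union bound, all deviations are at most $\sqrt{N\ln(2M)}\le k/8$ with probability $1-O(1/M)$.

For width $\ell$, each count $R$ in the first fact is binomial with mean at most 1, so $\mathbb Ee^R\le e^2$. All these counts are therefore at most $2\ln L\le k/8$ with probability $1-O(1/L)$. Each pattern in the second fact has excess at least $k-1$.

Consequently, a 0-cohort produces no pattern. A $k$-cohort produces one that meets $S$, at the latest during the session of the researcher who holds $\theta$. ■

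### C. Setting the Parameters

**The role of δ.** Let $s\ge2\log_2N$. A background cohort then contains a record matching the signature with probability at most $1/N$. Publishing all records therefore works for $k=1$, which gives the first row of Table I.

For $k\ge3$, publishing each record independently with probability $3/k$ is $(0,3/k)$-differentially private and has utility at least $1-e^{-3}-1/N$. The order $1/k$ for $\delta$ in Theorem 2 is thus optimal.

**The role of M.** Some lower bound on $M$ is necessary. The Gaussian mechanism [9, Theorem 3.22] privately publishes all column sums with noise variance $\sigma^2=O(M\ln(1/\delta)/\epsilon^2)$, for $\epsilon<1$ and $\delta\le1/2$.

The researcher can add her $s$ column sums with the signs of her signature. The result has mean $ks$ or $0$ and variance at most $s(N+\sigma^2)$. By Chebyshev's inequality, $k=O(\sqrt{(N+\sigma^2)/s})$ suffices. This beats $\sqrt N$ when $s$ is large and $M$ is sufficiently far below $Ns$.

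## VII. Related Work

**Attacks on and Protection of Beacons.** Shringarpure and Bustamante [19] demonstrated membership inference against genomic Beacons. Defenses such as [22] trade protection against the number of altered answers. The researcher's task studied here, and the idea of paying only for unexpected answers, come from Hagestedt et al. [13]. We know of no earlier threshold theorem for their task.

**Computational Lower Bounds.** Dwork et al. [7] connected efficient private release with traitor tracing. Ullman [20] proved that answering $N^{2+o(1)}$ arbitrary counting queries is hard, and Kowalczyk et al. [17] obtained hardness for small query families or small universes. Ullman and Vadhan [21] proved hardness of synthetic data for two-way marginals, and Ghazi et al. [12] did so for coresets. These arguments demand accuracy on datasets or queries built by the reduction. Theorem 2 demands only constant advantage in one natural average-case task, and it allows any output format.

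The closest use of planted clique that we know is by Georgiev and Hopkins [11]. They obtain computational gaps for private sparse mean estimation with very high success probability, by showing that such estimators are robust. In our problem, the trivial nonprivate solution is already robust, so a different argument is needed.

**Techniques.** The score in Algorithm 1 is a fingerprinting statistic in the sense of [3], [10]. Dwork, Naor, and Vadhan [8] showed that stateless mechanisms cannot answer many more than $N^2$ arbitrary queries, and they studied privacy for the analysts. Cohen et al. [5] extend that attack. These bounds are information-theoretic. By Theorem 3(b), no such bound can give our threshold.

Lemma 1 is a minimax argument of the kind behind the hard-core lemma [15] and the dense model theorem [6]. Lemma 2 combines the embedding idea of [14] with Shearer's inequality [4]. Nagda and Raghavendra [18] construct planted distributions that are harder to detect than the standard one. We need a distribution that contains the standard one exactly as a mixture component, because the victim's effect of order $1/k$ could be lost in an approximation.

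## VIII. Conclusion

In the high-dimensional sparse model, and under the planted clique conjecture, an efficient oblivious private Beacon needs about $\sqrt N$ patients of interest. At that size the subpopulation is already visible in single-position counts. In this range, the single-position approach of MBeacon has the optimal exponent among such Beacons. To discover polynomially smaller groups efficiently and privately, a Beacon must retain information about its researchers' searches.

Two questions remain. First, we have not determined the threshold for smaller $M$. For $M=N$ and $s=k$, Theorem 2(ii) and the Gaussian mechanism place it between $N^{1/4-o(1)}$ and $N^{1/3+o(1)}$, for constant $\epsilon$ and $\delta=1/N$. Second, our reduction runs the researcher's test, so it does not cover computationally unbounded researchers.

## References

[1] N. Alon, M. Krivelevich, and B. Sudakov, "Finding a large hidden clique in a random graph," *Random Structures & Algorithms*, 1998.

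[2] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," in *COLT*, 2020.

[3] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *STOC*, 2014.

[4] F. Chung, R. Graham, P. Frankl, and J. Shearer, "Some intersection theorems for ordered sets and graphs," *Journal of Combinatorial Theory, Series A*, 1986.

[5] E. Cohen, T. Dick, H. Kaplan, R. Kohen, A. Kulesza, K. Nissim, and U. Stemmer, "Continual differential privacy versus retroactivity," arXiv:2611.39725, 2026.

[6] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, "Dense subsets of pseudorandom sets," in *FOCS*, 2008.

[7] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan, "On the complexity of differentially private data release," in *STOC*, 2009.

[8] C. Dwork, M. Naor, and S. Vadhan, "The privacy of the analyst and the power of the state," in *FOCS*, 2012.

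[9] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, 2014.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *FOCS*, 2015.

[11] K. Georgiev and S. Hopkins, "Privacy induces robustness: Information-computation gaps and sparse mean estimation," in *NeurIPS*, 2022.

[12] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, and P. Manurangsi, "Computational hardness of private coreset," arXiv:2602.17488, 2026.

[13] I. Hagestedt, Y. Zhang, M. Humbert, P. Berrang, H. Tang, X. Wang, and M. Backes, "MBeacon: Privacy-preserving Beacons for DNA methylation data," in *NDSS*, 2019.

[14] S. Hirahara and N. Shimizu, "Planted clique conjectures are equivalent," in *STOC*, 2024.

[15] R. Impagliazzo, "Hard-core distributions for somewhat hard problems," in *FOCS*, 1995.

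[16] M. Jerrum, "Large cliques elude the Metropolis process," *Random Structures & Algorithms*, 1992.

[17] L. Kowalczyk, T. Malkin, J. Ullman, and M. Zhandry, "Strong hardness of privacy from weak traitor tracing," in *TCC*, 2016.

[18] A. Nagda and P. Raghavendra, "On optimal distinguishers for planted clique," 2025.

[19] S. Shringarpure and C. Bustamante, "Privacy risks from genomic data-sharing beacons," *American Journal of Human Genetics*, 2015.

[20] J. Ullman, "Answering $n^{2+o(1)}$ counting queries with differential privacy is hard," in *STOC*, 2013.

[21] J. Ullman and S. Vadhan, "PCPs and the hardness of generating private synthetic data," in *TCC*, 2011.

[22] R. Venkatesaramani, Z. Wan, B. Malin, and Y. Vorobeychik, "Defending against membership inference attacks on Beacon services," arXiv:2112.13301.

## IX. Appendix

### A. Full Proof of Theorem 1

We prove two inequalities about the score of Algorithm 1:

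$$\Pr_{\rm out}[\Lambda\ge t]\le\exp\big(-t^2/(4\tau B)\big), \tag{6}$$

$$\mathbb E_{\rm in}\Lambda\ge2t. \tag{7}$$

**Proof of Inequality (6).** The signs $b_j$ affect only the victim's record. On $X^{\rm out}$, they are therefore uniform and independent of all the $e_j$ and $d_j$. For $0\le\lambda\le1$,

$$\mathbb E_{\rm out}e^{\lambda\Lambda}\le\mathbb E(\cosh\lambda)^{\sum_je_j}=\big(1+\tau(\cosh\lambda-1)\big)^B\le e^{\tau B\lambda^2}.$$

Apply Markov's inequality with $\lambda=t/(2\tau B)=\alpha/(16k)$. □

**Proof of Inequality (7).** Fix $j$, and condition on $e_j=1$ and on the value of $b_j$. The decision $d_j$ depends only on setup and the first $j$ sessions. We modify this experiment in two stages.

*Stage 1.* For each $i<j$ in turn, give researcher $i$ a fresh random signature in place of $\theta_i$, and leave the cohort unchanged.

To bound the effect of one replacement, fix the cohort, all signatures including the fresh one, and the state before session $i$. The two laws of the next state are $Y$-indistinguishable by obliviousness. After fixing the coins of the later sessions, $d_j$ is computed from that state by a circuit of size at most $BZ\le Y$. So $\mathbb Ed_j$ changes by at most $1/Y$.

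*Stage 2.* For $i\ne j$, the experiment now depends on step 2(a) for region $i$ only through the array $G_i$. This array has law $\tau V+(1-\tau)D$ and is independent of all other randomness still in use. For each such $i$ in turn, draw it from $Q^N$ instead.

Fix all other randomness. Each bit of the cohort is then a constant or a bit of $G_i$. Thus $d_j$ is computed from $G_i$ by a circuit of size at most $(B+1)Z\le Y$. By the choice of $D$, the expectation $\mathbb Ed_j$ again changes by at most $1/Y$.

The total change over both stages is at most $2B/Y\le\alpha/(4k)$.

*The resulting experiment.* Outside $I_j$, all records now follow the background. Inside $I_j$, the rows drawn from $P_{\phi_j}$ are the $h$ planted rows with index at most $u_j$, together with the victim if $b_j=1$.

The number $h$ is uniform on $\{0,\dots,k-1\}$. To see this, insert a marker after row $u_j$ in the list of the first $N-1$ rows. This gives a uniform arrangement of one marker, $k-1$ planted rows, and $N-k$ other rows. The marker's rank among itself and the planted rows is therefore uniform.

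Moreover, $h$ is independent of $\theta_j$, which has the model's signature distribution. After shuffling, the cohort is an $(h+1)$-cohort for $\theta_j$ if $b_j=1$, and an $h$-cohort otherwise. The earlier researchers hold independent random signatures. This is the experiment that defines $a_j$ in Section III-C.

Returning to the original experiment, we obtain

$$\begin{aligned}
&\mathbb E_{\rm in}[d_j\mid e_j=1,b_j=1]-\mathbb E_{\rm in}[d_j\mid e_j=1,b_j=-1]\\
&\qquad\ge\frac1k\sum_{h=0}^{k-1}\big(a_j(h+1)-a_j(h)\big)-2\cdot\frac{\alpha}{4k}\ \ge\ \frac{\alpha}{2k}.
\end{aligned}$$

Hence $\mathbb E_{\rm in}[e_jb_jd_j]\ge\tau\alpha/(4k)$. Summing over $j$ proves (7). □

**Completing the proof.** Substituting $t=\alpha\tau B/(8k)$ in (6) gives the false positive rate in (3).

For the true positive rate, put $W=\sum_je_j$. Since $\Lambda\le W$,

$$\Lambda\le t+2\tau B\cdot\mathbf 1[\Lambda\ge t]+(W-2\tau B)_+.$$

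For $a>0$ we have $(x-a)_+\le x^2/(4a)$. Taking $x=W-\tau B$ and $a=\tau B$ shows that the last term has expectation at most $\mathrm{Var}(W)/(4\tau B)\le1/4$.

By (7), it follows that $2\tau B\cdot\mathrm{TPR}\ge t-1/4$. The hypothesis $\tau B\ge4k/\alpha$ gives $t\ge1/2$. Therefore

$$\mathrm{TPR}\ge\frac{t}{4\tau B}=\frac{\alpha}{32k}.\qquad ■$$
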